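\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,url}

\usepackage{algorithm,algorithmic}
\makeatletter
  \renewcommand{\ALG@name}{Protocol}
\makeatother

\newcommand{\e}{\mathrm{e}}
\newcommand{\EXP}{\mathrm{E}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Price of Bayesian Aggregation\\ in Prediction with Function Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the Aggregating Algorithm, run with the best prior on
prediction rules, with the minimax strategy for competing against an
arbitrary class of rules. For the logarithmic loss, a fixed finite set of
outcomes, and signals of $B$ bits, the largest ratio of the two regrets
(up to an additive constant), over all classes and all horizons, is of
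order exactly $B/\ln B$. If the price is measured in the number of
observations, it is of order exactly $B$. We also determine the regret of
the best prior, within a constant factor, for every class on any signal
space. Finally, we carry the upper bounds over to continuous signals and
to the square loss.
\end{abstract}

\section{Introduction}

In competitive online prediction a forecaster, called Learner, repeatedly
receives a signal and predicts an outcome. He is judged against a class of
prediction rules, that is, of functions from signals to predictions.
Nothing is assumed about the origin of the data. The excess of Learner's
cumulative loss over that of the best rule is his regret; the
monograph~\cite{CBL} surveys the field.

The classical method is to put a prior on prediction rules and update the
weights exponentially. This is the Aggregating Algorithm (the
AA)~\cite{Vovk90}; for the logarithmic loss it is the Bayes mixture.
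A second method, defensive forecasting~\cite{VTS}, chooses predictions
that keep a game-theoretic supermartingale from growing. Chernov,
Kalnishkan, Zhdanov and Vovk~\cite{CKZV} showed that the two methods give
the same guarantees against a countable pool of unrestricted experts.
They pointed out that the optimality of the AA for such pools says nothing
about function classes, and posed the task of evaluating the methods
there. The bounds then available favoured the AA for small classes and
defensive forecasting for large ones~\cite{VovkEntropy,VovkWild}.

Much has since been learned about the minimax regret. Chaining gives its
rate for many classes under the square loss~\cite{RS,GG} and the
logarithmic loss~\cite{JPR}, and for the latter there is an exact
formula~\cite{LAR}. These results use strategies other than the AA.
The general bounds for mixtures come from a cover at a single
scale~\cite{VovkEntropy,WHGS} and can miss the minimax rate by a power of
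the horizon $N$: for Lipschitz functions on an interval and the square
loss they give $N^{1/2}$ instead of $N^{1/3}$. For classes of stochastic
processes, Ryabko showed that a prior on the class is nearly optimal when
the data come from the class~\cite{RyabkoFinite}, and that all such priors
can fail otherwise~\cite{RyabkoCant}. Work on private
learning~\cite{FX,AMSY} implies that on an infinite signal space even
priors outside the class can fail. To our knowledge, no general bound
has been published that keeps the best prior within a logarithmic factor
of the minimax regret.

This paper finds how much can be lost by using the AA. We consider the
logarithmic loss with a fixed finite set of outcomes. For a class $F$, let
$V_N(F)$ be the minimax regret over $N$ steps, which is also the best that
defensive forecasting can achieve. Let $A_N(F)$ be the regret of the AA
with the best prior on prediction rules. We prove that if there are at
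most $2^B$ signals, then for every class and every horizon
\begin{equation}\label{eq:intro}
A_N(F)\le C\,\frac{B}{\ln B}\,\bigl(V_N(F)+1\bigr),
\qquad
\frac{A_{BN}(F)}{BN}\le C\,\frac{V_N(F)+1}{N}\,,
\end{equation}
where $C$ depends only on the number of outcomes. Both inequalities are
tight up to the value of $C$. The second one says that the AA needs at most
$B$ times as many observations as any strategy to reach a comparable regret
per step. There are no assumptions of convexity or of regular growth of
entropy, and the probabilities may vanish. The price depends only on the
length of one signal.

Section~\ref{sec:AA} defines the game and the notion of a representation
of a class, through which all our bounds pass.

Section~\ref{sec:upper} contains the main results
(Theorems~\ref{thm:main} and~\ref{thm:price}).
Subsection~\ref{ssec:potential} turns a minimax strategy into a potential
on subclasses, in the spirit of Littlestone's algorithm~\cite{Littlestone}.
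Subsection~\ref{ssec:coarse} uses it to split the class into narrow cells,
adapting a separation argument of Mendelson and Vershynin~\cite{MV}.
Subsection~\ref{ssec:fine} builds a prior for one cell. It approximates a
rule at many scales and combines the approximations by randomized
telescoping, a device from Monte Carlo simulation~\cite{RG}. Treating the
scales one by one would cost an extra logarithmic factor. We avoid it by
reweighting the signals from scale to scale, so that the scales share the
$B$ bits needed to name a signal. (Iterative reweighting itself is an old
idea; see, e.g.,~\cite{Clarkson}.) The resulting prior is not supported on
the class, and we make no claim about its computational cost.

Section~\ref{sec:lower} shows that representations describe $A_N(F)$
within a constant factor for every class (Theorem~\ref{thm:converse}),
and deduces that~\eqref{eq:intro} is tight (Theorem~\ref{thm:lower}).
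Section~\ref{sec:other} extends the upper bounds to continuous signals and
to the square loss. Two elementary lemmas are proved in the Appendix.

\section{Prediction with Signals and the Aggregating Algorithm}
\label{sec:AA}

Let $X$ be a non-empty set of \emph{signals}, $\Omega$ a finite set of at
least two \emph{outcomes}, and $\PPP(\Omega)$ the set of distributions on
$\Omega$. The game follows Protocol~\ref{prot:main}.

\begin{algorithm}[ht]
  \caption{Prediction with Signals}
  \label{prot:main}
  \begin{algorithmic}
    \STATE $L_0:=0$.
    \FOR{$n=1,2,\dots$}
      \STATE Reality announces $x_n\in X$.
      \STATE Learner announces $\pi_n\in\PPP(\Omega)$.
      \STATE Reality announces $\omega_n\in\Omega$.
      \STATE $L_n:=L_{n-1}-\ln\pi_n(\omega_n)$.
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

A \emph{data sequence} of length $|s|=n$ is
$s=(x_1,\omega_1,\ldots,x_n,\omega_n)$. We identify a \emph{strategy} for
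Learner with the function $p(s)=\prod_t\pi_t(\omega_t)$. Thus strategies
are the non-negative functions on data sequences such that $p()=1$ and
$\sum_\omega p(s,x,\omega)=p(s)$ for all $s$ and $x$.

A \emph{rule} is a function $f\colon X\to\PPP(\Omega)$. We write
$f(x,\omega)$ for the probability of $\omega$ under $f(x)$, and
$f(s)=\prod_t f(x_t,\omega_t)$. A \emph{class} is a non-empty set of rules.
A strategy $p$ has \emph{regret at most $R$ at horizon $N$} against a class
$F$ if
\begin{equation}\label{eq:regret}
p(s)\ge\e^{-R}f(s)\qquad\text{for all $f\in F$ and all $s$ with $|s|\le N$.}
\end{equation}
It suffices to check this for $|s|=N$, since one can sum over the
continuations of a shorter sequence. The \emph{minimax regret} $V_N(F)$ is
the infimum of such $R$ over all strategies.

A \emph{pool} is a probability space $(\Theta,P_0)$ together with rules
$g_\theta$, $\theta\in\Theta$, such that each $g_\theta(x,\omega)$ is
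measurable in $\theta$. The measure $P_0$ is the \emph{prior}, and the
rules need not belong to $F$. The AA (with learning rate $1$, the
mixability constant of this game) is the strategy
\begin{equation}\label{eq:AA}
p(s)=\int g_\theta(s)\,P_0(d\theta)\,.
\end{equation}
Let $A_N(F)$ be the infimum of $R$ in~\eqref{eq:regret} over the strategies
of the form~\eqref{eq:AA}. Clearly
$V_N(F)\le A_N(F)\le N\ln|\Omega|$.

\begin{remark}
Defensive forecasting is not restricted in this way. For a strategy $p$,
the ratio $p(s)/\prod_t\pi_t(\omega_t)$ is a game-theoretic supermartingale
(possibly infinite on the boundary of $\PPP(\Omega)$), and forecasts that
keep it from growing lose no more than $p$. So with the best
supermartingale this method attains $V_N(F)$. On the other hand, for finite
$X$, de Finetti's theorem for partially exchangeable sequences shows that
\eqref{eq:AA} describes exactly the strategies whose cumulative loss does
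not depend on the order of the observations.
\end{remark}

We say that $F$ has an \emph{$(I,\delta)$-representation}, where
$I,\delta\ge0$, if there is a pool with the following property. For every
$f\in F$ there is a distribution $Q_f$ on $\Theta$ such that the
Kullback--Leibler divergence $\KL(Q_f\|P_0)$ is at most $I$ and
\begin{equation}\label{eq:dom}
\EXP_{Q_f}\ln g_\theta(x,\omega)\ge\ln f(x,\omega)-\delta
\qquad\text{for all $x$ and $\omega$.}
\end{equation}
This notion is a relative of the probabilistic representations of Boolean
classes in~\cite{BNS}. The next lemma is the standard variational bound.

\begin{lemma}\label{lem:rep}
If $F$ has an $(I,\delta)$-representation, then the AA with its pool has
regret at most $I+N\delta$ at every horizon $N$.
\end{lemma}
\begin{proof}
Jensen's inequality gives
$\ln p(s)\ge\EXP_{Q_f}\ln g_\theta(s)-\KL(Q_f\|P_0)$, and
by~\eqref{eq:dom} this is at least $\ln f(s)-|s|\delta-I$.
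\end{proof}

Throughout, $C$ and $c$ denote positive absolute constants, which may
change from line to line. We have not tried to optimize them.

\section{The Best Prior and the Minimax Regret}
\label{sec:upper}

In this section $X$ is finite. We put $Z=X\times\Omega$, regard rules as
functions from $Z$ to $[0,1]$, and fix an integer $B\ge2$ such that
$|Z|\le2^B$.

\begin{theorem}\label{thm:main}
For all integers $N,K\ge1$, every class $F$ has an
$(I,\delta)$-representation with a countable pool and
$$
I\le C\Bigl(1+\frac BK\Bigr)\bigl(V_N(F)+1\bigr),\qquad
\delta\le C\,|\Omega|\,32^K\,\frac{V_N(F)+1}{N}\,.
$$
\end{theorem}

Two choices of $K$ give the bounds announced in the Introduction.

\begin{theorem}\label{thm:price}
For every class $F$ there is a prior with which the AA has regret at most
\begin{equation}\label{eq:ratio}
C\Bigl(\frac{B}{\ln B}+|\Omega|\sqrt B\Bigr)\bigl(V_N(F)+1\bigr)
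\end{equation}
at all horizons $N$ simultaneously. Moreover, for every $N$,
\begin{equation}\label{eq:slow}
A_{BN}(F)\le C\,|\Omega|\,B\,\bigl(V_N(F)+1\bigr)\,.
\end{equation}
\end{theorem}

The proofs occupy the rest of the section.

\subsection{A Potential for Subclasses}
\label{ssec:potential}

We replace the horizon by an allowance $\delta>0$ for each step. For a set
of rules $G$, let $W_\delta(G)$ be the infimum of all $W\ge0$ for which
some strategy $p$ satisfies
\begin{equation}\label{eq:W}
W\,p(s)\ge\e^{-\delta|s|}f(s)\qquad\text{for all $f\in G$ and all $s$.}
\end{equation}
Then $W_\delta(\emptyset)=0$, and the empty sequence shows that
$W_\delta(G)\ge1$ for $G\ne\emptyset$. The potential is non-decreasing in
$G$ and non-increasing in $\delta$.

Put $R=V_N(F)+1$. Take a strategy with regret at most $R$ at horizon $N$
and restart it every $N$ steps. Its regret on $s$ is at most
$R\lceil|s|/N\rceil$. Hence
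\begin{equation}\label{eq:start}
W_{R/N}(F)\le\e^R\,.
\end{equation}

By an \emph{$n$-test} we mean a function
$T(\rho)=\Pr\{\mathrm{Bin}(n,\rho)\ge\kappa\}$ on $[0,1]$, where $\kappa$
is an integer and $\mathrm{Bin}$ is the binomial distribution. Every test
is non-decreasing. The following lemma says that the potential is nearly
superadditive on subclasses that a short test can tell apart.

\begin{lemma}\label{lem:test}
Let $z\in Z$, $0\le a<a'\le1$, and let $T$ be an $n$-test. Suppose that
$G_-,G_+\subseteq G$, that $f(z)\le a$ on $G_-$, and that $f(z)\ge a'$ on
$G_+$. Then
$$
\bigl(1-T(a)\bigr)W_\delta(G_-)+T(a')\,W_\delta(G_+)
\le\e^{\delta n}\,W_\delta(G)\,.
$$
\end{lemma}
\begin{proof}
Let $z=(x,\omega)$ and let $W,p$ satisfy~\eqref{eq:W}. Among the sequences
of length $n$ all of whose signals equal $x$, let $U_+$ consist of those
with at least $\kappa$ outcomes equal to $\omega$, and $U_-$ of the others.
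Put $p_\pm(s)=\sum_{u\in U_\pm}p(us)$, where $us$ is the concatenation.
Each $p_\pm$ is a strategy multiplied by the number $p_\pm()$, and
$p_-()+p_+()=1$. For $f\in G_+$, summing~\eqref{eq:W} over $u\in U_+$ gives
$$
W\e^{\delta n}p_+(s)\ge\e^{-\delta|s|}\,T(f(z))f(s)
\ge\e^{-\delta|s|}\,T(a')f(s)\,.
$$
Therefore $T(a')W_\delta(G_+)\le W\e^{\delta n}p_+()$. In the same way,
$(1-T(a))W_\delta(G_-)\le W\e^{\delta n}p_-()$. Add the two inequalities.
\end{proof}

We need one estimate for well separated values and one for close values.
Both are proved in the Appendix.

\begin{lemma}\label{lem:binomial}
Let $0\le a<a'\le1$ and $n\ge1$.
\begin{enumerate}
\item[(i)] Some $n$-test satisfies
$T(a)+1-T(a')\le\exp\bigl(-n(\sqrt{a'}-\sqrt a)^2/2\bigr)$.
\item[(ii)] If $b\ge a'$, $nb\ge1$ and $n(a'-a)^2\le b$, then some $n$-test
satisfies $T(a')-T(a)\ge\frac1{10}(a'-a)\sqrt{n/b}$.
\end{enumerate}
\end{lemma}

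\subsection{The Coarse Scale}
\label{ssec:coarse}

Define the distance between two rules by
$$
\operatorname{dist}(f,f')=\max_{z\in Z}\bigl|\sqrt{f(z)}-\sqrt{f'(z)}\bigr|\,.
$$

\begin{lemma}\label{lem:coarse}
Let $K\ge1$ be an integer, $\gamma=4^{K+2}\sqrt\delta$ and
$\alpha=4+(B+2)/K$. If all distances between distinct elements of a finite
class $G$ exceed $\gamma$, then $|G|\le W_\delta(G)^\alpha$.
\end{lemma}
\begin{proof}
We use induction on $|G|$; the case $|G|=1$ is clear. Let $|G|\ge2$. Put
$\epsilon=2^{-K-3}$ and $\gamma_1=2\sqrt\delta/\epsilon$, so that
$K\gamma_1\le\gamma/2$. Distances do not exceed $1$, so $\gamma<1$ and
$\delta\le\epsilon$.

Let $v(z)$ be a median of the numbers $\sqrt{f(z)}$, $f\in G$. At most one
$f\in G$ has $|\sqrt{f(z)}-v(z)|\le\gamma/2$ for all $z$. Hence there are
$z\in Z$ and a sign $\sigma$ such that
$\sigma(\sqrt{f(z)}-v(z))>\gamma/2$ for at least
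$(|G|-1)/(2|Z|)\ge2^{-B-2}|G|$ rules. For $0\le j\le K$ put
$$
G_j=\bigl\{f\in G\mid\sigma(\sqrt{f(z)}-v(z))>j\gamma_1\bigr\},
\qquad t_j=\frac{|G_j|}{|G|},\qquad y_j=t_j^{1/\alpha}.
$$
Then $2^{-B-2}\le t_j\le1/2$, and so $y_j\ge2^{-K}$.

There is $j<K$ with $y_{j+1}\ge t_j$. Otherwise we would have
$y_1<t_0\le1/2$ and $y_{j+1}<y_j^\alpha\le y_j/2$ for $1\le j<K$, whence
$y_K<2^{-K}$.

For this $j$, the sets $G\setminus G_j$ and $G_{j+1}$ are non-empty proper
subsets of $G$, and their values of $\sqrt{f(z)}$ are separated by a gap
of at least $\gamma_1$. Take $n=\lfloor\epsilon/\delta\rfloor\ge\epsilon/(2\delta)$.
Lemma~\ref{lem:binomial}(i) gives a test whose errors sum to at most
$\e^{-1/\epsilon}\le\epsilon$. By Lemma~\ref{lem:test} and the induction
hypothesis,
$$
W_\delta(G)\ge\e^{-\epsilon}(1-\epsilon)\,|G|^{1/\alpha}
\bigl((1-t_j)^{1/\alpha}+y_{j+1}\bigr)\,.
$$
Since $\alpha\ge4$ and $t_j\le1/2$, we have
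$(1-t_j)^{1/\alpha}\ge1-t_j/2$. So the last bracket is at least
$1+y_{j+1}/2\ge1+4\epsilon$. It remains to note that
$\e^{-\epsilon}(1-\epsilon)(1+4\epsilon)\ge(1-2\epsilon)(1+4\epsilon)\ge1$.
\end{proof}

\subsection{The Fine Scales}
\label{ssec:fine}

A rule at distance $\sqrt\delta$ from $f$ may lose about $\sqrt\delta$ more
than $f$ at every step. The next lemma, the core of the argument, reduces
this excess to about $\delta$.

\begin{lemma}\label{lem:fine}
Let $K\ge1$ and $R\ge1$. Suppose that a class $G$ satisfies
$W_\delta(G)\le\e^R$ and lies within distance $\sqrt\delta$ of a rule
$f_0$. Then $G$ has a $(CBR/K,\;C|\Omega|K\delta)$-representation with a
countable pool.
\end{lemma}

We fix such a class for the rest of the subsection and write $W$ for
$W_\delta$. Put
$$
b(z)=\bigl(\sqrt{f_0(z)}+\sqrt\delta\bigr)^2,\qquad r(z)=\sqrt{\delta\,b(z)}\,.
$$
We often omit the argument $z$. Every $f\in G$ has
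$0\le\sqrt b-\sqrt f\le2\sqrt\delta$, and therefore
\begin{equation}\label{eq:window}
b-4r\le f\le b\,.
\end{equation}
Define the \emph{centre} of a non-empty set $H\subseteq G$ by
$$
m_H(z)=\sup\bigl\{t\bigm| W(\{f\in H\mid f(z)\ge t\})\ge
W(\{f\in H\mid f(z)\le t\})\bigr\}\,.
$$
By monotonicity, the inequality in this definition holds for all
$t<m_H(z)$ and fails for all $t>m_H(z)$. The value $m_H(z)$ lies between the
infimum and the supremum of $f(z)$ over $H$. In particular, $m_H$ is
non-negative and satisfies~\eqref{eq:window}.

\begin{lemma}\label{lem:centre}
For any non-empty $H\subseteq G$, $z\in Z$, sign $\sigma$ and
$\Delta>80\delta$,
$$
W\bigl(\{f\in H\mid\sigma(f(z)-m_H(z))\ge\Delta\}\bigr)
\le\exp\Bigl(-\frac{\Delta^2}{3200\,r(z)^2}\Bigr)W(H)\,.
$$
\end{lemma}
\begin{proof}
First take $a,a'\in[b-4r,b]\cap[0,1]$ with $a'-a\ge80\delta$. Then
$\delta\le1$ and $b\le4$. Put $u=(a'-a)^2/r^2\le16$ and
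$n=\lfloor u/(1600\delta)\rfloor$. Since $u/(1600\delta)\ge4/b\ge1$, we have
$u/3200\le\delta n\le u/1600$ and $nb\ge1$. Also
$n(a'-a)^2=\delta n\,u\,b\le b$. Lemma~\ref{lem:binomial}(ii) gives a test
with $T(a')-T(a)\ge\sqrt{u\delta n}/10\ge4\delta n$. As $\delta n\le0.01$,
we have $1+4\delta n\ge\e^{2\delta n}$. By Lemma~\ref{lem:test}, the smaller
of the potentials of $\{f\in H\mid f(z)\le a\}$ and
$\{f\in H\mid f(z)\ge a'\}$ is at most
$\e^{-\delta n}W(H)\le\e^{-u/3200}W(H)$.

We may assume that the set in the lemma is non-empty. For $\sigma=1$ take
$a'=m_H(z)+\Delta$ and let $a$ decrease to $m_H(z)$. By the definition of the
centre, the smaller potential is that of $\{f\in H\mid f(z)\ge a'\}$, and
the claim follows. For $\sigma=-1$ take $a=m_H(z)-\Delta$ and let $a'$
increase to $m_H(z)$.
\end{proof}

We now describe a random process that produces functions
$m_0,m_1,\ldots,m_{B+1}$ on $Z$. It maintains a set $H$, initially $G$, and
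starts with $m_0=m_G$. Level $i$, for $1\le i\le B$, is a finite sequence
of \emph{moves}. A move is a triple $(k,\sigma,z)$ consisting of an integer
$k\ge1$, a sign and a point of $Z$. It keeps in $H$ only the rules $f$ that
satisfy
\begin{equation}\label{eq:move}
\sigma\bigl(f(z)-m_H(z)\bigr)\ge80\delta+r(z)\sqrt{k\,2^{-i}/B}\,;
\end{equation}
if there are none, $H$ is unchanged. When the level stops, we put
$m_i=m_H$. Level $B+1$ chooses a sign for each $z$ and puts
$$
m_{B+1}(z)=m_B(z)\pm w(z),\qquad w=80\delta+4\cdot2^{-B/2}r\,.
$$

The size of the $i$th correction is measured by
$$
d_i=\bigl(|m_i-m_{i-1}|-160\delta\bigr)_+/\,r\,.
$$
Let $\mu_{-1},\mu_0,\mu_1$ be the uniform distribution on $Z$. Define
distributions on $Z$ by
\begin{equation}\label{eq:weights}
\mu_i(z)\propto\mu_{i-2}(z)\,\e^{B\,2^id_i(z)^2/16}\quad(2\le i\le B),
\qquad
\nu_i=\frac{\mu_{i-1}+\mu_{i-2}}2\quad(1\le i\le B).
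\end{equation}
Thus $\nu_i$ is determined by the levels before $i$, and it favours the
points that have already received large corrections.

The process has two versions. The \emph{blind} version will give the prior.
Before each move at level $i\le B$ it stops the level with probability
$1/2$. Otherwise it draws $k$ with probability $2^{-k}$, a uniform sign,
and $z$ from $\nu_i$. The signs at level $B+1$ are independent and uniform.

The version \emph{guided by $f\in G$} will give $Q_f$. Before each move at
level $i\le B$, let $Z_{k,\sigma}$ be the set of all $z$ at which $f$
satisfies~\eqref{eq:move}. If $\nu_i(Z_{k,\sigma})\ge\e^{-k}$ for some pair
$(k,\sigma)$, the process takes the first such pair in a fixed order and
draws $z$ from $\nu_i$ conditioned on $Z_{k,\sigma}$. Otherwise the level
stops. The signs at level $B+1$ are drawn independently in such a way that
the conditional mean of $m_{B+1}$ is $f$; the next lemma shows that this is
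possible.

In the guided process $f$ never leaves $H$, so $1\le W(H)\le\e^R$. By
Lemma~\ref{lem:centre}, a move $(k,\sigma,z)$ at level $i$ lowers
$\ln W(H)$ by at least $k2^{-i}/(3200B)$. Hence every level stops, and the
sums $k_i$ of the values of $k$ used at level $i$ satisfy
\begin{equation}\label{eq:budget}
\sum_{i=1}^B2^{-i}k_i\le3200\,BR\,.
\end{equation}

\begin{lemma}\label{lem:increments}
On every run of the process guided by $f$, at every point of $Z$,
\begin{gather}
|f-m_i|\le80\delta+4\cdot2^{-i/2}r\qquad(0\le i\le B),\label{eq:error}\\
\sum_{i=1}^{B+1}2^id_i^2\le160\,.\label{eq:energy}
\end{gather}
\end{lemma}
The bound~\eqref{eq:error} by itself would make the sum
in~\eqref{eq:energy} of order $B$. The constant bound comes from the
reweighting.
\begin{proof}
Put $e_i=(|f-m_i|-80\delta)_+/r$, so that $d_i\le e_i+e_{i-1}$. For
$1\le i\le B$, the stopping rule gives
$\nu_i\{z\mid B2^ie_i^2\ge k\}\le2\e^{-k}$ for all integers $k\ge1$. Hence
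$$
\EXP_{\nu_i}\e^{B2^ie_i^2/2}\le\e^{1/2}+\sum_{k\ge1}2\e^{-k}\e^{(k+1)/2}\le7\,.
$$
For $2\le i\le B$ we have $\mu_{i-2}\le2\nu_i$ and
$\mu_{i-2}\le2\nu_{i-1}$, and also
$$
B2^id_i^2/16\le B2^ie_i^2/4+B2^{i-1}e_{i-1}^2/4\,.
$$
By the Cauchy--Schwarz inequality, the normalizing sum
in~\eqref{eq:weights} is at most $14$. Since $2\sqrt{14}<\e^3$, for all
$i\le B$ and all $z$ we get
\begin{equation}\label{eq:mu}
1\ge\mu_i(z)\ge\e^{-3B}\exp\Biggl(\frac B{16}
\sum_{2\le j\le i,\ j\equiv i\ (\mathrm{mod}\ 2)}2^jd_j(z)^2\Biggr).
\end{equation}

In particular, every point has $\nu_i$-probability at least $\e^{-3B}$. So
the sets $Z_{3B,\sigma}$ are empty when level $i$ stops, and $2^ie_i^2<3$.
Together with $e_0\le4$, which follows from~\eqref{eq:window}, this
proves~\eqref{eq:error}. Taking $i=B$ and $i=B-1$ in~\eqref{eq:mu} gives
$\sum_{j=2}^B2^jd_j^2\le96$. Finally, $d_1\le4$ and
$d_{B+1}\le4\cdot2^{-B/2}$, so each of the two remaining terms is at most
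$32$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fine}]
Let $\xi_1,\ldots,\xi_{B+1}$ be independent Bernoulli variables with means
$q_i=2^{-i}/K$, independent of the process. The parameter $\theta$ records
$\xi$ and the levels up to the largest $i$ with $\xi_i=1$ (no levels if
$\xi=0$). It ranges over a countable set. Let $P_0$ be its distribution for
the blind process, and $Q_f$ for the process guided by $f$.

Let $J=J(z)$ be the largest $j\in\{1,\ldots,B+1\}$ such that
\begin{equation}\label{eq:J}
160K2^{j/2}\delta\le r,\qquad\text{equivalently}\qquad160K2^{j/2}r\le b\,,
\end{equation}
and let $J=0$ if there is no such $j$. Put $\beta=2000K\delta$ and
$$
h=m_0+\sum_{i=1}^{J}\frac{\xi_i}{q_i}(m_i-m_{i-1}),\qquad
\tilde g=h_++\beta,\qquad
g_\theta(x,\omega)=\frac{\tilde g(x,\omega)}{\sum_{\omega'}\tilde g(x,\omega')}\,.
$$
These functions are determined by $\theta$.

We first bound the divergence. A guided move $(k,\sigma,z)$ contributes at
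most $k+(k+2)\ln2\le4k$ to $\ln(Q_f/P_0)$. A stop contributes $\ln2$, and
level $B+1$ at most $2^B\ln2$. Level $i$ is recorded with probability at
most $2q_i$, independently of the process. By~\eqref{eq:budget},
$$
\KL(Q_f\|P_0)\le\frac2K\,
\EXP\Biggl(\sum_{i=1}^B2^{-i}(4k_i+\ln2)+\frac{\ln2}2\Biggr)
\le\frac{CBR}K\,.
$$

Now fix $z$ and consider the guided process. We claim that
\begin{equation}\label{eq:claim}
\EXP\ln\tilde g\ge\ln f,\qquad\EXP\tilde g\le f+3000K\delta\,.
\end{equation}
Write $h=m_J+S$, where $S=\sum_{i=1}^J(\xi_i/q_i-1)(m_i-m_{i-1})$ has mean
zero given the process. If $J=B+1$, then $\EXP h=f$. If $J\le B$,
then~\eqref{eq:J} fails for $j=J+1$, and~\eqref{eq:error} gives
$|m_J-f|\le80\delta+640\sqrt2K\delta$. In either case
\begin{equation}\label{eq:bias}
|\EXP h-f|\le1000K\delta\,.
\end{equation}
If $J=0$, then $h=m_0\ge0$ is not random, and~\eqref{eq:claim} follows.

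Let $J\ge1$. By~\eqref{eq:J} and~\eqref{eq:energy}, for $1\le i\le J$,
$$
|m_i-m_{i-1}|\le r\,(2^{-J/2}+d_i)\le14\cdot2^{-i/2}r\,.
$$
Consequently
\begin{gather*}
|S|\le14Kr\sum_{i=1}^J2^{i/2}\le48K2^{J/2}r\le0.3\,b\,,\\
\EXP S^2\le2Kr^2\,\EXP\sum_{i=1}^J2^i(2^{-J}+d_i^2)\le324Kr^2\,.
\end{gather*}
Moreover $|m_J-f|\le5r$: for $J\le B$ use~\eqref{eq:window}, and for
$J=B+1$ note that $|m_J-f|\le2w\le5r$. Since $r\le b/160$, it follows that
$$
h\ge b-9r-0.3\,b\ge b/2,\qquad\EXP(h-f)^2\le350Kr^2=350K\delta b\,.
$$
Thus $\tilde g=h+\beta$, and the second part of~\eqref{eq:claim} follows
from~\eqref{eq:bias}. For the first part we may assume $f>0$. Applying
$\ln t\le t-1$ to $f/(f+\beta)$ and to $(f+\beta)/\tilde g$, we get
$$
\ln\frac f{\tilde g}\le-\frac\beta{f+\beta}+\frac{f-h}{\tilde g}
=\frac1{f+\beta}\Bigl(-\beta+(f-h)+\frac{(f-h)^2}{\tilde g}\Bigr).
$$
The bracket has mean at most $(-2000+1000+700)K\delta<0$. This
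proves~\eqref{eq:claim}.

Finally, \eqref{eq:claim} and Jensen's inequality give
$\EXP\ln\sum_{\omega'}\tilde g(x,\omega')\le3000|\Omega|K\delta$. Hence
$\EXP\ln g_\theta(x,\omega)\ge\ln f(x,\omega)-3000|\Omega|K\delta$.
\end{proof}

\subsection{Construction of the Prior}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $R=V_N(F)+1$ and $\gamma=4^{K+2}\sqrt{R/N}$. By~\eqref{eq:start} and
Lemma~\ref{lem:coarse}, a subset of $F$ with pairwise distances exceeding
$\gamma$ has at most $\e^{\alpha R}$ elements. The balls of radius $\gamma$
around the elements of a maximal such subset cover $F$. The part $G$ of $F$
in each ball satisfies $W_{\gamma^2}(G)\le W_{R/N}(F)\le\e^R$. By
Lemma~\ref{lem:fine}, applied with $\delta=\gamma^2$, it has a
$(CBR/K,\,C|\Omega|K\gamma^2)$-representation. Take the disjoint union of
these pools with equal weights. This adds at most $\alpha R$ to each
divergence. It remains to note that $\alpha\le C(1+B/K)$ and
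$K\gamma^2\le C\,32^KR/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:rep}. The choice $K=1$,
at horizon $BN$, gives~\eqref{eq:slow}. The choice
$K=\lceil\frac1{10}\log_2B\rceil$ has $32^K\le32\sqrt B$, and
gives~\eqref{eq:ratio} with a prior that depends on $N$.

To remove this dependence, let $N_j=\sup\{N\ge0\mid V_N(F)\le2^j\}$ for
$j\ge0$. If $N_j$ is finite, let $P^j$ be the prior just obtained for
horizon $N_j$ (any prior if $N_j=0$). If $N_j=\infty$, then
$\ln|F|\le2^j$, and we let $P^j$ be uniform on $F$. Indeed, fix a finite
$F'\subseteq F$ and a list of $N$ signals, and sum over all outcomes:
\eqref{eq:regret} gives $\e^{V_N(F)}\ge\sum_s\max_{f\in F'}f(s)$. By the law
of large numbers, the sum tends to $|F'|$ when every signal is repeated
many times.

Now use the prior $\sum_j2^{-j-1}P^j$. Given $N$, the least $j$ with
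$N\le N_j$ satisfies $2^j\le2(V_N(F)+1)$. The regret of the mixture exceeds
that of $P^j$ by at most $(j+1)\ln2$, and~\eqref{eq:ratio} follows.
\end{proof}

\section{Lower Bounds for the AA}
\label{sec:lower}

\subsection{From Priors to Representations}

In this subsection $X$ is arbitrary. Lemma~\ref{lem:rep} may look wasteful,
since it uses one distribution $Q_f$ for all data sequences and requires a
bound at every single step. In fact it loses only a constant factor.

\begin{theorem}\label{thm:converse}
Let $D_N(F)$ be the infimum of $I+N\delta$ over all
$(I,\delta)$-representations of $F$. For every class $F$ and every $N\ge1$,
$$
A_N(F)\le D_N(F)\le C\,|\Omega|\,\bigl(A_N(F)+1\bigr)\,.
$$
\end{theorem}

The proof uses the following inequality, which is established in the
Appendix.

\begin{lemma}\label{lem:two}
There is an absolute constant $C_0$ with the following property. Let
$\tau>0$ and let $u_1,u_2$ be independent copies of a random variable
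$u\ge0$ such that $\EXP\,u^j\e^{1-u}\ge1-4\tau$ for $j=1,2$. Then
$\EXP\ln\bigl((u_1+u_2)/2+C_0\tau\bigr)\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The first inequality is Lemma~\ref{lem:rep}. For the second, let the AA
with a pool $(\Theta,P_0)$ have regret at most $R$ at horizon $N$. Put
$R'=R+\ln2$ and $\delta=2R'/N$, and fix $f\in F$. We first find a
distribution $Q$ such that
\begin{equation}\label{eq:Q}
\KL(Q\|P_0)\le R',\qquad
\EXP_Q\,g_\theta(s)\ge(1-\delta|s|)f(s)\quad\text{for all $s$.}
\end{equation}

The densities of the distributions with $\KL(Q\|P_0)\le R'$ form a closed,
convex and uniformly integrable subset of $L^1(P_0)$, which is therefore
weakly compact. Each of the other conditions in~\eqref{eq:Q} is weakly
closed. So it suffices to satisfy them for finitely many non-empty
sequences $s_1,\ldots,s_k$ with $f(s_i)>0$. Consider the bounded functions
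$$
\phi_0=0,\qquad
\phi_i(\theta)=\frac N{2|s_i|}\Bigl(1-\frac{g_\theta(s_i)}{f(s_i)}\Bigr),
$$
and for a distribution $w$ on $\{0,\ldots,k\}$ put $\phi_w=\sum_iw_i\phi_i$.
Form a random sequence $s$ by concatenating $n_i$ copies of each $s_i$,
where the $n_i$ are independent Poisson variables with means
$Nw_i/(2|s_i|)$. The mean of $g_\theta(s)/f(s)$ is $\e^{-\phi_w(\theta)}$.
The mean of $|s|$ is at most $N/2$, so $|s|\le N$ with probability at least
$1/2$. Hence the regret bound gives
$$
M(w):=\int\e^{-\phi_w}\,dP_0\ge\e^{-R'}\,.
$$
Let $w$ minimize $M$, and let $Q$ have density $\e^{-\phi_w}/M(w)$.
Differentiating $M$ towards each vertex of the simplex shows that
$\EXP_Q\phi_i\le\EXP_Q\phi_w$. Therefore
$$
\KL(Q\|P_0)+\EXP_Q\phi_i\le-\ln M(w)\le R'\qquad(0\le i\le k),
$$
which yields~\eqref{eq:Q}.

Fix $(x,\omega)$ with $\rho=f(x,\omega)>0$, and write
$g=g_\theta(x,\omega)$. Let $a_1,\ldots,a_n$ be affine functions that are
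non-negative on $[0,1]$. Then $\prod_ia_i(g)$ is a combination, with
non-negative coefficients, of the values $g_\theta(s)$ on the sequences of
length $n$ with constant signal $x$. So~\eqref{eq:Q} implies
$$
\EXP_Q\prod_ia_i(g)\ge(1-\delta n)\prod_ia_i(\rho)\,.
$$
Put $u=g/\rho$ and $m=\lceil1/\rho\rceil$. Take $j\in\{1,2\}$ factors equal
to $u$ and $m$ factors equal to $1-(u-1)/m$. This gives
$$
\EXP_Q\,u^j\e^{1-u}\ge1-\delta(m+j)\ge1-4\delta/\rho\,.
$$
Consider the pool $(\Theta^2,P_0\times P_0)$ with the rules
$$
\frac{(g_{\theta_1}+g_{\theta_2})/2+C_0\delta}{1+C_0|\Omega|\delta}\,,
$$
and put $Q_f=Q\times Q$. By Lemma~\ref{lem:two} with $\tau=\delta/\rho$,
this is a $(2R',\,C_0|\Omega|\delta)$-representation of $F$. Thus
$D_N(F)\le2(1+C_0|\Omega|)R'$.
\end{proof}

\begin{remark}
If two parties share samples from $P_0$, the one who knows $f$ can convey a
sample from $Q_f$ using $O(\KL(Q_f\|P_0)+1)$ bits on average~\cite{HJMR}. So
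Theorem~\ref{thm:converse} expresses the regret of the best prior through a
problem of one-way communication: describe $f$ so that the receiver's
expected loss exceeds that of $f$ by at most $\delta$, whatever signal and
outcome he meets.
\end{remark}

\subsection{Tightness of the Upper Bounds}

Our examples are built from lines in a finite plane. Lines were used by
Aaronson~\cite{Aaronson} for a lower bound on one-way communication, and by
Feldman and Xiao~\cite{FX} to separate purely private from online learning.

\begin{theorem}\label{thm:lower}
Let $\Omega=\{0,1\}$, let $B$ be a sufficiently large integer, and let $k$
be an integer with $1\le k\le2^{B/2}$. There is a signal space with
$2|X|\le2^B$ on which
\begin{enumerate}
\item[(i)] some class has $V_{kB}(F)\le Ck\ln B$ and $A_{kB}(F)\ge ckB$;
\item[(ii)] for every $N\ge k$, some class has $V_N(F)\le Ck$ and
$A_{BN}(F)\ge ckB$.
\end{enumerate}
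\end{theorem}
\begin{proof}
Let $q=2^{\lfloor(B-2)/4\rfloor}$, and let $X$ be the disjoint union of $k$
planes over the field with $q$ elements. Fix $a\in(0,1/2]$. A rule of $F$
is specified by a non-vertical line $\ell_j$ in each plane. It has
$f(x,1)=(1+a)/2$ on these lines and $f(x,1)=(1-a)/2$ elsewhere. For~(i) we
take $a=1/2$ and $M=kB$. For~(ii) we take $a=\frac12\sqrt{k/N}$ and $M=BN$.
In both cases $a^2M=kB/4$.

We show that $A_M(F)\ge ckB$. By Theorem~\ref{thm:converse}, it suffices to
prove $I+M\delta\ge ckB$ for every $(I,\delta)$-representation. This is
clear if $\delta>a^2/20$, so let $\delta\le a^2/20$.
Averaging~\eqref{eq:dom} over $\omega$ drawn from $f(x)$ and using
Pinsker's inequality, we get
\begin{equation}\label{eq:pinsker}
\EXP_{Q_f}\bigl(g_\theta(x,1)-f(x,1)\bigr)^2\le\delta/2\,.
\end{equation}
Let $S_j$ be the set of points $x$ of plane $j$ with $g_\theta(x,1)>1/2$.
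By Markov's inequality, each point belongs to the symmetric difference of
$S_j$ and $\ell_j$ with probability at most $1/10$.

Draw the lines independently and uniformly, and then draw $\theta$ from
$Q_f$. Put $Y_j=|S_j\cap\ell_j|/q-|S_j|/q^2$. For $q\ge20$ we have
$\EXP Y_j\ge0.8-1/q\ge3/4$. As $Y_j\le1$, the event $Y_j\ge1/4$ has
probability at least $2/3$. If instead $\theta$ and $\ell_j$ were
independent, $Y_j$ would have mean $0$ and variance at most $1/(4q)$,
because the $q$ points of a random line are pairwise independent and
uniform in their columns. The same event would then have probability at
most $4/q$. By the data processing inequality, the mutual information of
$\theta$ and $\ell_j$ is at least $\frac23\ln(q/4)-\ln2\ge cB$. Since the
lines are independent, the mutual information of $\theta$ and $f$ is at
least $ckB$. It does not exceed the average of $\KL(Q_f\|P_0)$, so
$I\ge ckB$.

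To bound the minimax regret in~(i), we use experts as in~\cite{BPS}. For
each set of at most $2k$ steps, an expert marks the signals that arrive at
those steps. It predicts $(1+a)/2$ at a point that is marked or collinear
with two distinct marked points of its plane, and $(1-a)/2$ elsewhere. On
any data, the expert that marks the first two distinct points of each
$\ell_j$ predicts exactly as $f$. There are at most $(\e B/2)^{2k}$ experts,
and their uniform mixture has regret at most $2k\ln(\e B/2)$.

For~(ii), the same observation shows that the indicators $\chi$ of the sets
$\bigcup_j\ell_j$ can be learned with at most $2k$ mistakes, so their
Littlestone dimension is at most $2k$. By~\cite{ABDMNY}, a class of
Littlestone dimension $d$ admits expected regret $O(\sqrt{dN})$ in online
classification. That is, one can produce $v_n\in[0,1]$ such that
$\sum_{n\le N}|v_n-\omega_n|\le\sum_{n\le N}|\chi(x_n)-\omega_n|+C\sqrt{kN}$
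for all data and all $\chi$. Predict $\pi_n(1)=(1-a)/2+av_n$. The loss is
$\ln2-\ln(1+t)$ with $t=a(1-2|v_n-\omega_n|)$, and the loss of $f$ has the
same form with $\chi(x_n)$ in place of $v_n$. Since
$t-t^2\le\ln(1+t)\le t$ for $|t|\le1/2$, the regret is at most
$2aC\sqrt{kN}+a^2N=O(k)$.
\end{proof}

Adding outcomes of probability zero changes neither $V_N$ nor $A_N$. So
Theorems~\ref{thm:price} and~\ref{thm:lower} give, for every fixed $\Omega$,
$$
\sup\frac{A_N(F)}{V_N(F)+1}\asymp\frac B{\ln B}\,,\qquad
\sup\frac{A_{BN}(F)}{V_N(F)+1}\asymp B\qquad(B\to\infty),
$$
where the suprema are over all horizons and all classes on at most $2^B$
signals.

\section{Continuous Signals and the Square Loss}
\label{sec:other}

\subsection{Continuous Signals}

What matters in Section~\ref{sec:upper} is the number of signals that the
class can distinguish. The following theorem covers, for example, every
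subclass of a H\"older ball.

\begin{theorem}\label{thm:holder}
Let $X=[0,1]^d$, and suppose that
$|f(x,\omega)-f(x',\omega)|\le\lambda\|x-x'\|^a$ for all $f\in F$, $x$,
$x'$ and $\omega$, where $\lambda,a>0$. Then for $N\ge3$
$$
A_N(F)\le C'\,\frac{\ln N}{\ln\ln N}\,\bigl(V_N(F)+1\bigr)\,,
$$
where $C'$ depends only on $d$, $\lambda$, $a$ and $|\Omega|$.
\end{theorem}
\begin{proof}
Choose a grid of size polynomial in $N$ such that each $x$ has a grid point
$x'$ with $f(x,\omega)\le f(x',\omega)+1/N$ for all $f$ and $\omega$.
Restricting $F$ to the grid does not increase $V_N$. Given an
$(I,\delta)$-representation of the restricted class, extend its rules to $X$
by the formula $(g_\theta(x',\omega)+1/N)/(1+|\Omega|/N)$. The function
$t\mapsto\ln(\e^t+1/N)$ is increasing and convex, so
$$
\EXP_{Q_f}\ln\bigl(g_\theta(x',\omega)+1/N\bigr)
\ge\ln\bigl(\e^{-\delta}f(x',\omega)+1/N\bigr)\ge\ln f(x,\omega)-\delta\,.
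$$
We obtain an $(I,\delta+|\Omega|/N)$-representation of $F$. Now apply
Theorem~\ref{thm:main} with $B=O(\ln N)$ and
$K=\lceil\frac1{10}\log_2B\rceil$.
\end{proof}

\subsection{The Square Loss}

The comparison in~\cite{VovkEntropy,VovkWild} concerns regression: outcomes
$y$ lie in $[-Y,Y]$, rules are real-valued, and a prediction $v$ has loss
$(v-y)^2$. With learning rate $\eta=1/(2Y^2)$, the cumulative loss of the AA
is at most $-\frac1\eta\ln\int\e^{-\eta L^\theta}P_0(d\theta)$, where
$L^\theta$ is the cumulative loss of rule $\theta$~\cite{Vovk01}. Our upper
bounds hold in this game provided the range of the outcomes is somewhat
wider than the range of the rules.

\begin{theorem}\label{thm:square}
Let $2|X|\le2^B$, $B\ge2$, $F\subseteq[-1,1]^X$ and $Y\ge7$. Suppose that
some strategy has square loss regret at most $V$ on all sequences of length
at most $N$. Then for every integer $K\ge1$ there is a prior with which the
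AA has, on all sequences of any length $M$, regret at most
$$
C\,Y^2\,(V+1)\Bigl(1+\frac BK+32^K\frac MN\Bigr).
$$
\end{theorem}
\begin{proof}
Let $\Omega=\{-1,1\}$ and let $\tilde F$ consist of the rules
$\tilde f(x,\omega)=\frac12+\frac16\omega f(x)$, $f\in F$. We first show that
$V_N(\tilde F)\le V/32$. When the given strategy predicts $v$, let $\bar v$
be the nearest point of $[-1,1]$, and predict
$\pi(\omega)=\frac12+\frac16\omega\bar v$. Let $\omega$ be the outcome, and
write $\pi$ and $\tilde f$ for the probabilities assigned to it. If
$\omega v>1$, then $\pi=2/3\ge\tilde f$, and we withhold this step from the
given strategy. Otherwise we feed it the outcome
$y=\bar v+8\omega/(3\pi)$. Then $|y|\le7$ and $|v-y|\ge|\bar v-y|$. By
Taylor's formula on $[1/3,2/3]$,
$$
\ln\frac{\tilde f}\pi\le\frac{\tilde f-\pi}\pi-\frac98(\tilde f-\pi)^2
=\frac{(\bar v-y)^2-(f(x)-y)^2}{32}\,.
$$
Summing over the steps proves the claim.

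Take the $(I,\delta)$-representation of $\tilde F$ given by
Theorem~\ref{thm:main}, and put $\hat g_\theta(x)=6g_\theta(x,1)-3$.
Applying Jensen's inequality to~\eqref{eq:dom} for both outcomes gives
$|\EXP_{Q_{\tilde f}}\hat g_\theta(x)-f(x)|\le6\delta$. As
in~\eqref{eq:pinsker},
$\EXP_{Q_{\tilde f}}(\hat g_\theta(x)-f(x))^2\le18\delta$. Hence, for
$|y|\le Y$,
$$
\EXP_{Q_{\tilde f}}(\hat g_\theta(x)-y)^2-(f(x)-y)^2
\le18\delta+12(Y+1)\delta\le18Y\delta\,.
$$
The argument of Lemma~\ref{lem:rep} now bounds the regret of the AA over
the rules $\hat g_\theta$ by $2Y^2I+18YM\delta$.
\end{proof}

The grid argument of Theorem~\ref{thm:holder} applies to $\tilde F$ as
well. So for every uniformly H\"older class on a cube, with the ranges as in
Theorem~\ref{thm:square}, the AA with a suitable prior is within a factor
$O(\ln N/\ln\ln N)$ of any strategy. This includes the balls of the Sobolev
spaces $W^{s,p}$ with $s>d/p$, for which the polynomial gap between the
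known bounds was a consequence of the choice of prior.

\begin{thebibliography}{99}

\bibitem{Aaronson}
S.~Aaronson. Limitations of quantum advice and one-way communication.
\emph{Theory of Computing}, 1:1--28, 2005.

\bibitem{ABDMNY}
N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, E.~Yogev.
Adversarial laws of large numbers and optimal regret in online
classification. In \emph{STOC}, 2021.

\bibitem{AMSY}
N.~Alon, S.~Moran, H.~Schefler, A.~Yehudayoff. A unified characterization
of private learnability via graph theory. In \emph{COLT}, 2024.

\bibitem{BNS}
A.~Beimel, K.~Nissim, U.~Stemmer. Characterizing the sample complexity of
pure private learners. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem{BPS}
S.~Ben-David, D.~P\'al, S.~Shalev-Shwartz. Agnostic online learning.
In \emph{COLT}, 2009.

\bibitem{CBL}
N.~Cesa-Bianchi, G.~Lugosi. \emph{Prediction, Learning, and Games}.
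Cambridge University Press, 2006.

\bibitem{CKZV}
A.~Chernov, Y.~Kalnishkan, F.~Zhdanov, V.~Vovk. Supermartingales in
prediction with expert advice. arXiv:1003.2218, 2010.

\bibitem{Clarkson}
K.~Clarkson. Las Vegas algorithms for linear and integer programming when
the dimension is small. \emph{Journal of the ACM}, 42:488--499, 1995.

\bibitem{FX}
V.~Feldman, D.~Xiao. Sample complexity bounds on differentially private
learning via communication complexity. \emph{SIAM Journal on Computing},
44:1740--1764, 2015.

\bibitem{GG}
P.~Gaillard, S.~Gerchinovitz. A chaining algorithm for online nonparametric
regression. In \emph{COLT}, 2015.

\bibitem{HJMR}
P.~Harsha, R.~Jain, D.~McAllester, J.~Radhakrishnan. The communication
complexity of correlation. \emph{IEEE Transactions on Information Theory},
56:438--449, 2010.

\bibitem{JPR}
Z.~Jia, Y.~Polyanskiy, A.~Rakhlin. On the minimax regret of sequential
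probability assignment via square-root entropy. arXiv:2503.17823, 2025.

\bibitem{Littlestone}
N.~Littlestone. Learning quickly when irrelevant attributes abound: a new
linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem{LAR}
Z.~Liu, I.~Attias, D.~Roy. Sequential probability assignment with contexts:
minimax regret, contextual Shtarkov sums, and contextual normalized maximum
likelihood. In \emph{NeurIPS}, 2024.

\bibitem{MV}
S.~Mendelson, R.~Vershynin. Entropy and the combinatorial dimension.
\emph{Inventiones Mathematicae}, 152:37--55, 2003.

\bibitem{RS}
A.~Rakhlin, K.~Sridharan. Online non-parametric regression.
In \emph{COLT}, 2014.

\bibitem{RG}
C.-H.~Rhee, P.~Glynn. Unbiased estimation with square root convergence for
SDE models. \emph{Operations Research}, 63:1026--1043, 2015.

\bibitem{RyabkoCant}
D.~Ryabko. Things Bayes can't do. arXiv:1610.08239, 2016.

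\bibitem{RyabkoFinite}
D.~Ryabko. Finite-time optimality of Bayesian predictors.
arXiv:1812.08292, 2018.

\bibitem{Vovk90}
V.~Vovk. Aggregating strategies. In \emph{COLT}, 1990.

\bibitem{Vovk01}
V.~Vovk. Competitive on-line statistics.
\emph{International Statistical Review}, 69:213--248, 2001.

\bibitem{VovkEntropy}
V.~Vovk. Metric entropy in competitive on-line prediction.
arXiv:cs/0609045, 2006.

\bibitem{VovkWild}
V.~Vovk. Competing with wild prediction rules.
\emph{Machine Learning}, 69:193--212, 2007.

\bibitem{VTS}
V.~Vovk, A.~Takemura, G.~Shafer. Defensive forecasting.
arXiv:cs/0505083, 2005.

\bibitem{WHGS}
C.~Wu, M.~Heidari, A.~Grama, W.~Szpankowski. Precise regret bounds for
log-loss via a truncated Bayesian algorithm. In \emph{NeurIPS}, 2022.

\end{thebibliography}

\appendix

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:binomial}]
(i) The likelihood ratio test between $\mathrm{Bin}(n,a)$ and
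$\mathrm{Bin}(n,a')$ is an $n$-test. The sum of its errors is the sum of
the pointwise minima of the two distributions. Since
$\min(u,v)\le\sqrt{uv}$, it is at most
$$
\Bigl(\sqrt{aa'}+\sqrt{(1-a)(1-a')}\Bigr)^n
\le\Bigl(1-\tfrac12(\sqrt{a'}-\sqrt a)^2\Bigr)^n .
$$

(ii) Put $w=\sqrt{nb}\ge1$, so that $n(a'-a)\le w$. For $\rho\in[a,a']$, the
distribution $\mathrm{Bin}(n-1,\rho)$ has its mean in $[na'-2w,na']$ and
variance at most $w^2$. By Chebyshev's inequality, it gives probability at
least $3/4$ to the interval $[na'-4w,na'+2w]$, which contains at most $7w$
integers. The test with threshold $\kappa$ has derivative
$n\Pr\{\mathrm{Bin}(n-1,\rho)=\kappa-1\}$. Sum over the $\kappa$ with
$\kappa-1$ in this interval and integrate over $[a,a']$. One of the tests
then satisfies
$$
T(a')-T(a)\ge\frac{3n(a'-a)}{28w}\ge\frac{a'-a}{10}\sqrt{\frac nb}\,.
$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
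We shall choose $C_0\ge1$, and may assume that $C_0\tau<1$. Put
$\phi(u)=1-u\e^{1-u}$ and $\psi(u)=u^2\e^{1-u}-1$. Then $\EXP\phi(u)\le4\tau$
and $\EXP\psi(u)\ge-4\tau$. The function $\phi$ decreases on $[0,1]$,
increases on $[1,\infty)$, and has $\phi(1)=0$ and $\phi''(1)=1$. Also
$\psi\le1/2$, $\psi(1)=0$ and $\psi'(1)=1$.

Let $v=(u_1+u_2)/2$, and let $\chi$ be the indicator of the event that
$u_1<1/2$ and $u_2<1/2$. We claim that, for an absolute constant $C_1$ not
depending on $C_0$,
\begin{equation}\label{eq:pointwise}
\ln(v+C_0\tau)+\chi\ln\frac1\tau\ge
\frac{\psi(u_1)+\psi(u_2)}2+\frac{C_0\tau}4
-C_1\bigl(\phi(u_1)+\phi(u_2)\bigr)\,.
\end{equation}
If both $u_i$ lie in $[1/2,3/2]$, then
$\ln(v+C_0\tau)\ge\frac12(\ln u_1+\ln u_2)+C_0\tau/4$. On this interval
$\psi(u)-\ln u=O((u-1)^2)=O(\phi(u))$, and~\eqref{eq:pointwise} follows.
Otherwise $\phi(u_1)+\phi(u_2)\ge\min\{\phi(1/2),\phi(3/2)\}>0$. The
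left-hand side of~\eqref{eq:pointwise} is always at least $-\ln4$, and the
first two terms on the right sum to at most $3/4$. So a large $C_1$ covers
this case too.

By Markov's inequality, $\Pr\{u<1/2\}\le4\tau/\phi(1/2)\le23\tau$. Take
expectations in~\eqref{eq:pointwise} and use $\tau\ln(1/\tau)\le1$:
$$
\EXP\ln(v+C_0\tau)\ge\tau\Bigl(\frac{C_0}4-4-8C_1-23^2\Bigr).
$$
This is non-negative for a sufficiently large absolute constant $C_0$.
\end{proof}

\end{document}
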